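# Clustering with Center Constraints: Exact Approximation Thresholds for Fixed Spread and Separation above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with center constraints, the centers must be independent in a conflict graph, and every point pays its distance to the nearest center. Chalermsook and Venkatasubramanian showed that the best approximation ratio lies between Ω(ρ) and 2ρ, where the *spread* ρ is the ratio of the largest distance to the smallest. For Euclidean points that conflict within unit distance, they also obtained cost O(1/ε)·OPT with centers only 1−ε apart.

Assuming P ≠ NP, we determine the exact trade-off for unit-distance conflicts in general metrics. For fixed separation 1/2 < β ≤ 1 and fixed spread bound ρ > 1/β, the best ratio is 2β/max{1/ρ, 1−β}. In particular, 2ρ is optimal when no conflict may be violated. It is also optimal when the metric is a shortest path metric of the conflict graph and ρ ≥ 2 is fixed. These lower bounds use OpenAI's recent factor-two hardness theorem for vertex cover.

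With unrestricted spread and separation 1−ε, where 0 < ε < 1/2, the best ratio is exactly 2/ε−2. This lower bound needs only Label Cover. In bounded doubling dimension, including Euclidean space of fixed dimension, we obtain cost (1+ε)·OPT at separation 1−ε.

## 1 Introduction

We study the *minimum edge-weighted independent set* problem (mwis). Its input is a conflict graph G = (V,E) and a metric d on V.

**Problem 1.1 (mwis).** Minimize cost(S) = Σ_{v∈V} d(v,S) over the nonempty independent sets S of G.

The problem generalizes vertex cover. It models both clustering with incompatible representatives and the repair of inconsistent databases. Chalermsook and Venkatasubramanian [4], who attribute it to Kolahi et al., studied two ways of tying G to d.

- **w-mwis:** G is connected and has positive edge weights, and d is its shortest path metric.
- **d-mwis:** two points conflict exactly when their distance is at most 1.

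**Dependence on the spread.** Let δ and Δ be the smallest and largest distances between distinct points. A c-approximation for vertex cover gives a cΔ/δ-approximation for mwis, so the ratio 2Δ/δ is achievable. The main hardness theorem of [4] gives a lower bound of Ω(Δ/δ) for both variants. The gap stated there is 7/60 times the weight parameter of the reduction.

**Relaxing the conflicts.** An (α,β)-approximation for d-mwis returns centers more than β apart, at cost at most α times the optimum for separation 1. For Euclidean space of fixed dimension, [4] gives an (O(1/ε), 1−ε)-approximation.

We know of no later improvement to either result. Separation constraints have also been studied for the k-center objective [7].

### 1.1 Our Contributions

Our main result determines the dependence on spread and separation together. Fix rationals 1/2 < β ≤ 1 and ρ > 1/β, and define

$$\tau(\beta,\rho)=\frac{2\beta}{\max\{1/\rho,\;1-\beta\}}.$$

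On instances of spread at most ρ, d-mwis has a (τ(β,ρ), β)-approximation (Theorem 8). Unless P = NP, no smaller constant is possible (Theorem 1). Setting β = 1 sharpens the Ω(Δ/δ) bound of [4] to the optimal constant 2. We prove the same for w-mwis at every fixed spread bound ρ ≥ 2.

These lower bounds use the factor-two hardness of vertex cover, proved in a 2026 preprint of OpenAI [17] and earlier under the Unique Games Conjecture [14]. Such an input is unavoidable, because hardness below 2ρ for mwis implies hardness below 2 for vertex cover. When β < 1 and ρ ≥ 2/(1−β), we give a second proof that needs only Label Cover.

The restrictions on the parameters are necessary. For d-mwis on n points with spread at least 2n, the best coefficient of Δ/δ drops from 2 to 3/2. With unrestricted spread, the best ratio tends to 2 as β decreases to 1/2, but it is at most 3/2 at β = 1/2. We do not determine the exact ratio for 1/3 < β ≤ 1/2.

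In bounded doubling dimension we improve the cost factor O(1/ε) to 1+ε. Some violation of the conflicts is necessary there: without it, the problem is hard to approximate within (Δ/δ)^{1−η} already in R². The same hardness holds for w-mwis on planar graphs, whose approximability was left open in [4].

**Table 1.** Summary. Lower bounds assume P ≠ NP, and those marked † use the preprints [17, 18]. Here κ = (3β−1)/(1−β), and η > 0 is any constant.

| Setting | Bounds in [4] | This paper |
|---|---|---|
| Fixed spread bound ρ (d-mwis: ρ > 1; w-mwis: ρ ≥ 2) | Ω(ρ) to 2ρ | 2ρ is optimal † |
| d-mwis, Δ/δ ≥ 2n | at most 2Δ/δ | (3/2)Δ/δ, optimal † |
| d-mwis, separation 1−ε, 0 < ε < 1/2 | O(1/ε), Euclidean | 2/ε−2 in all metrics, optimal |
| d-mwis, separation 1/3 < β ≤ 1/2 | O(1), Euclidean | between 1+κ/e and 1+κ/2 |
| d-mwis, separation β ≤ 1/3 | O(1), Euclidean | 1 |
| d-mwis, bounded doubling dimension, separation 1−ε | O(1/ε), Euclidean | 1+ε |
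| d-mwis in R²; planar w-mwis | NP-hard | hard within (Δ/δ)^{1−η} |

**Organization.** Section 3 proves the lower bounds that depend on the spread. Section 4 gives the bi-criteria algorithms and the remaining results for d-mwis. Section 5 treats planar w-mwis.

## 2 Preliminaries

**Notation:** We write n = |V| and B(v,t) = {u : d(u,v) ≤ t}, and z₊ = max{z,0}. Fixed parameters are rational, and all algorithms are deterministic.

**Separated Sets:** A set is *t-separated* if any two of its points are at distance greater than t. Every point is within distance t of any maximal t-separated set. For d-mwis, O denotes an optimal 1-separated set and OPT its cost. Adding a center lowers the cost, so O is maximal and d(v,O) ≤ 1 for all v.

**Bi-criteria Approximation:** For α ≥ 1, an (α,β)-approximation is a polynomial time algorithm that returns a β-separated set of cost at most α·OPT. The definition in [4] also allows centers at distance exactly β. Our bi-criteria bounds hold under either definition: such a set is β′-separated for every β′ < β, and our lower bounds are continuous from the left in β.

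**Doubling Dimension:** A metric has doubling dimension at most k if every ball can be covered by 2^k balls of half its radius. For R ≥ t, a t-separated subset of a ball of radius R then has at most (4R/t)^k points. Subsets of R^m have doubling dimension O(m).

## 3 Hardness of Approximation

**Theorem 1.** *Assume P ≠ NP.*

*(a) Fix 1/2 < β ≤ 1 and ρ > 1/β. On instances of spread at most ρ, d-mwis has no (α,β)-approximation for any constant α < τ(β,ρ).*

*(b) Fix ρ ≥ 2. On instances of spread at most ρ, w-mwis has no polynomial time α-approximation for any constant α < 2ρ.*

Both reductions start from the following gap.

**Theorem 2 ([17]).** *For every fixed θ > 0, it is NP-hard to distinguish the following cases for a graph H on N vertices.*

- *(Yes) H has an independent set of size at least (1/2−θ)N.*
- *(No) Every independent set of H has size less than θN.*

Vertex cover is known to remain hard on graphs with a perfect matching [5]. We need that observation in gap form.

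**Lemma 3.** *Theorem 2 holds for graphs given together with a perfect matching.*

*Proof.* Assume θ < 1/2. Apply Theorem 2 with parameter θ/2, obtaining a graph on N₀ vertices, and compute a maximal matching. The unmatched vertices are independent. If there are at least θN₀/2 of them, we are in the Yes case and output a single edge.

Otherwise delete them, leaving N ≥ N₀/2 vertices. In the Yes case, an independent set of size at least (1/2−θ)N₀ survives. In the No case, every independent set has size less than θN₀/2 ≤ θN. ∎

Let H and a perfect matching M be given by Lemma 3.

**Construction for (a):** Choose a rational D with 1 < D ≤ min{2β, βρ}, and put r = max{D/ρ, D−β}. Then r ≤ β. On V(H), define

$$d(u,v)=\begin{cases} r & uv\in M,\\ \beta & uv\in E(H)\setminus M,\\ D & uv\notin E(H).\end{cases}$$

At most one side of a triangle belongs to M, so any two sides sum to at least r+β ≥ D. Thus d is a metric, and its spread is at most D/r ≤ ρ. Both the 1-separated sets and the β-separated sets are exactly the independent sets of H.

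**Analysis:** In the Yes case, the independent set meets all but at most θN edges of M. An edge that it meets contributes at most r to the cost, and any other edge contributes at most 2D. Hence OPT ≤ (r/2+2θD)N.

In the No case, let S be β-separated. Every vertex that is neither in S nor matched to S pays at least β. Hence cost(S) ≥ β(1−2θ)N.

The ratio of these bounds tends to 2β/r as θ → 0, and 2β/r tends to τ(β,ρ) as D → 1. This proves (a).

**Construction for (b):** Give weight 1 to the edges of M and weight ρ to the other edges of H. We must also bring the diameter down to ρ without creating a useful center.

Split M evenly into k = ⌈N^{1/3}⌉ blocks. For 1 ≤ i ≤ j ≤ k, add a *hub* adjacent to all vertices of blocks i and j. Make the hubs a clique, and give every edge at a hub weight ρ/2.

All weights are at least 1. Any two vertices are joined by a path of at most two hub edges. The spread is therefore at most ρ. There are O(N^{2/3}) hubs, and each has O(N^{2/3}) neighbors in H.

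**Analysis:** In the Yes case, the argument above gives OPT ≤ (1/2+2θρ)N + O(N^{2/3}).

In the No case, an independent set S contains fewer than θN vertices of H and at most one hub. Consider a matching edge that is disjoint from S and not adjacent to that hub. A path from it to S uses either an edge of weight ρ or at least two hub edges. Both of its endpoints therefore pay at least ρ, and

cost(S) ≥ ρ(1−2θ)N − O(N^{2/3}).

Instances of bounded size can be solved directly, so the gap is arbitrarily close to 2ρ. This proves Theorem 1. ∎

The condition ρ ≥ 2 in (b) is necessary. In w-mwis, nonadjacent vertices are at distance at least 2δ, so spread below 2 forces G to be complete.

### 3.1 A Reduction from Label Cover

The next bound does not use Theorem 2. It equals τ(β,ρ) when β < 1 and ρ ≥ 2/(1−β), and it equals ρ when β = 1.

**Theorem 4.** *Fix 1/2 < β ≤ 1 and ρ > 1/β. Unless P = NP, d-mwis on instances of spread at most ρ has no (α,β)-approximation for any constant α < 2β/max{2/ρ, 1−β}.*

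As in [4], we use the graph of Feige et al. [9]. Applied to Label Cover [3, 19], it gives the following standard statement.

**Theorem 5 ([3, 9, 19]).** *For every fixed θ > 0, given a graph H with a partition of its vertices into m cliques, it is NP-hard to distinguish whether H has an independent set of size m or has none of size greater than θm.*

**Construction:** Choose D as before and put r = max{D/ρ, (D−β)/2} ≤ β. Call the vertices of H *labels*. Add K = ⌈|V(H)|/θ⌉ new points, called *clients*, to each clique, and call the resulting set a *group*. Introduce three kinds of links:

- an inner link of length r between each label and each client of the same group;
- a cross link of length β between adjacent labels of different groups;
- a cross link of length β between any two clients of different groups.

Let d be the shortest path distance truncated at D. This is a metric of spread at most D/r ≤ ρ.

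**Analysis:** We first show that nonadjacent labels are at distance D. They lie in different groups, so any path between them uses a cross link. A path with two or more cross links has length at least 2β ≥ D. A path with exactly one must also use an inner link. Only inner links switch between labels and clients, so it uses at least two of them and has length at least β+2r ≥ D.

In the Yes case, the independent set is therefore 1-separated. It meets every group, so

OPT ≤ mKr + D|V(H)| ≤ mK(r+θD).

In the No case, a β-separated set contains labels from at most θm groups and clients from at most one group. Since θm ≥ 1, it misses at least (1−2θ)m groups. Each client of a missed group pays at least β, so the cost is at least (1−2θ)mKβ.

Letting θ → 0 and then D → 1 proves Theorem 4. ∎

### 3.2 Large Spread

When the spread is at least linear in n, a better algorithm exists, because clusters of two points can be handled by 2SAT.

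**Theorem 6.** *On instances with Δ/δ ≥ 2n, d-mwis has a polynomial time (3/2)(Δ/δ)-approximation. Unless P = NP, the constant 3/2 cannot be lowered.*

The lower bound uses a second recent result of OpenAI.

**Theorem 7 ([18]).** *For every fixed 0 < θ < 1/3, it is NP-hard to distinguish 3-colorable graphs on N vertices from graphs whose independent sets all have size less than θN.*

*Proof of Theorem 6.* Write ρ = Δ/δ. If Δ ≤ 1, the best single center is optimal. Assume Δ > 1, so that 1/δ < ρ. We return the better of two candidates, omitting the second if its construction fails.

The first candidate is any maximal 1-separated set. It costs at most n ≤ ρ/2, which suffices if OPT ≥ 1/3.

Suppose OPT < 1/3. Then distinct points satisfy d(u,O)+d(v,O) < 1/3. They lie in the same optimal cluster exactly when d(u,v) < 1/3, so the clusters can be computed. Use 2SAT to choose one point from each cluster of size at most two, with no two chosen points in conflict. The set O shows that this is possible. Extend the choice to a maximal 1-separated set.

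A cluster of size at most two now pays no more than it does in O. A cluster of size s ≥ 3 pays at most s, and pays at least (s−1)δ in O. The ratio is at most 3/(2δ) < 3ρ/2.

For the lower bound, we put a metric on the classical reduction from coloring to independent set. Given H from Theorem 7, take V = V(H)×{1,2,3}, so n = 3N, and let r = 1/(2n−1). Points with the same first coordinate are at distance r. The points (u,i) and (v,i) are at distance 1 if uv ∈ E(H). All other distances are 1+r.

Every triangle either has all sides equal to r or has at most one such side. So this is a metric, and its spread is 2n.

A 3-coloring gives a solution of cost 2rN. In the No case, a solution has fewer than θN points with each second coordinate, so it costs at least 3(1−3θ)N. The gap is (3/2)(1−3θ)(2n−1), which proves the claim. ∎

## 4 Graph Induced by Metric (d-mwis)

The main algorithmic result matches Theorem 1(a).

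**Theorem 8.** *For 1/2 < β < 1, d-mwis has a (2β/(1−β), β)-approximation in every metric. For 1/2 < β ≤ 1 and ρ > 1/β, it has a (τ(β,ρ), β)-approximation on instances of spread at most ρ.*

Before giving the algorithms, we show that a constant ratio requires relaxed separation even in the plane.

**Theorem 9.** *For every fixed 0 < η < 1, it is NP-hard to approximate d-mwis in R² within (Δ/δ)^{1−η}.*

*Proof.* We adapt the unit disk construction of Marx and Sidiropoulos [16]. In *Grid Tiling with ≤*, we are given nonempty sets A_{ij} ⊆ [N]² for i,j ∈ [k]. We must choose (a_{ij}, b_{ij}) ∈ A_{ij} so that a_{ij} ≤ a_{i+1,j} and b_{ij} ≤ b_{i,j+1}. The reductions from Clique in [6, Section 14.4] run in polynomial time, so this problem is NP-hard.

Let n = Σ|A_{ij}| and L = 8kN²n. Let γ = L^{−c}, where the integer c satisfies (c+1)(1−η) ≤ c−1. For each (a,b) ∈ A_{ij}, put the point

( i+γ(2a+i), j+γ(2b+j) )

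in group (i,j). Distances within a group lie between 2γ and 3γN < 1. A difference of p ≥ 1 in a group index forces a difference of at least p−1/4 in the corresponding coordinate. Hence distinct groups are at least 3/4 apart, and groups that are not horizontal or vertical neighbors are more than 1 apart.

Consider (a,b) ∈ A_{ij} and (a′,b′) ∈ A_{i+1,j}. If a ≤ a′, the first coordinates of their points differ by more than 1. Otherwise their squared distance is at most (1−γ)²+4γ²N² < 1. The other direction is symmetric. So a 1-separated set meeting every group exists exactly when the tiling has a solution.

If it has one, OPT ≤ 3γNn. If not, OPT ≥ 3/4. The gap exceeds L^{c−1}. The diameter is at most 2k, so the spread is at most k/γ ≤ L^{c+1}. ∎

### 4.1 An LP on Connection Costs

The relaxation in [4] has a constraint for each cell of an arrangement of balls. We instead use one variable r_v for the connection cost of each point, and one constraint for each pair:

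$$\text{(LP1)}\qquad \min \sum_v r_v\quad\text{s.t.}\quad r_u+r_v\ \ge\ \min\{d(u,v),\,1-d(u,v)\}\ \ (u\ne v),\qquad r\ge 0.$$

**Lemma 10.** *The value of (LP1) is at most OPT.*

*Proof.* Set r_v = d(v,O). If u and v are served by the same center, then r_u+r_v ≥ d(u,v). Otherwise their centers are more than 1 apart, so r_u+d(u,v)+r_v > 1. ∎

*Proof of Theorem 8.* Let β < 1 and solve (LP1). Scan the points in nondecreasing order of r_v, as in the usual filtering step for k-median, which is also used in [4]. Open a point if it is more than β away from every point opened so far. The resulting set S is β-separated.

If v ∉ S, some u ∈ S satisfies r_u ≤ r_v and d(u,v) ≤ β. Since β > 1/2, both d(u,v) and 1−d(u,v) are at least d(u,v)(1−β)/β. Therefore

$$d(v,S)\le d(u,v)\le\frac{\beta}{1-\beta}(r_u+r_v)\le\frac{2\beta}{1-\beta}\,r_v .$$

Summing over v proves the first statement.

For the second statement it remains to achieve the ratio 2βρ, since we can return the better of the two solutions. If Δ ≤ 1, return the best single center. Otherwise δ > 1/ρ. Take a maximal matching of the conflict graph, say with p edges. Each edge has an endpoint outside O, so OPT ≥ p/ρ. The unmatched points are 1-separated. Extend them to a maximal β-separated set, which costs at most 2pβ ≤ 2βρ·OPT. ∎

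For β = 1−ε with 0 < ε < 1/2, Theorems 4 and 8 show that the best ratio in general metrics is exactly 2/ε−2, unless P = NP.

### 4.2 Separation at Most One Half

For β ≤ 1/2, a ball of radius β contains at most one optimal center. This permits a better ratio than 2β/(1−β) when 1/3 < β ≤ 1/2, and no loss at all when β ≤ 1/3.

**Theorem 11.** *Fix 0 < β ≤ 1/2 and let κ = (3β−1)₊/(1−β). Then d-mwis has a (1+κ/2, β)-approximation in every metric. If β > 1/3 and P ≠ NP, it has no (α,β)-approximation for any constant α < 1+κ/e.*

**Relaxation:** Put h = (1−β)/2. Then β ≤ 2h and κ = (β−h)₊/h. Write U(a,v,t) = B(a,β) ∪ B(v,t) and x(A) = Σ_{a∈A} x_a. Consider

$$\text{(LP2)}\qquad \min\sum_v L_v,\qquad L_v=\int_0^\beta\bigl(1-x(B(v,t))\bigr)\,dt,$$

subject to x ≥ 0 and

x(U(a,v,t)) ≤ 1 whenever 0 ≤ t ≤ β and d(a,v)+t ≤ 2h.

The objective is affine in x, and there are at most n³ distinct constraints. Taking v = a gives x(B(a,β)) ≤ 1 for every a.

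Each constrained set has diameter at most 1, so the indicator vector of O is feasible. Its value is Σ_v min{β, d(v,O)} ≤ OPT.

**Rounding:** Let x be optimal. Order its support by repeatedly drawing a remaining point with probability proportional to x, and place all other points last. Scan this order greedily to obtain a maximal β-separated set S.

Fix v and t < β. For a ∈ B(v,t) with x_a > 0, let E(a,v,t) be the event that a comes first in U(a,v,t). These events are disjoint. Each implies that a is opened, and hence that d(v,S) ≤ t. Since d(v,S) ≤ β always holds,

$$d(v,S)\le\Psi_v:=\int_0^\beta\Bigl(1-\sum_{a\in B(v,t),\,x_a>0}\mathbf 1[E(a,v,t)]\Bigr)dt .$$

The event E(a,v,t) has probability x_a/x(U(a,v,t)). This is always at least x_a/2, and it is at least x_a when d(a,v)+t ≤ 2h. Consequently

$$\mathbb E\,\Psi_v\le L_v+\frac12\sum_{a\in B(v,\beta)}x_a\bigl(\beta-\max\{d(a,v),\,2h-d(a,v)\}\bigr)_+ .$$

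We claim that (β−max{z, 2h−z})₊ ≤ κz for all z ≥ 0. If β ≤ h, the left side is zero. Suppose β > h. For z ≥ h, the left side is at most β−h = κh. For z ≤ h, the linear inequality β−2h+z ≤ κz holds at both z = 0 and z = h. This proves the claim.

Since x(B(v,β)) ≤ 1, we also have

$$L_v=\beta-\sum_{a\in B(v,\beta)}x_a\bigl(\beta-d(a,v)\bigr)\ \ge\sum_{a\in B(v,\beta)}x_a\,d(a,v).$$

Thus E Ψ_v ≤ (1+κ/2)L_v.

Given any prefix of the order, the conditional probability of E(a,v,t) is 0, 1, or x_a/x(U(a,v,t)). The integrands are step functions with at most n steps. We can therefore apply the method of conditional expectations to Σ_v Ψ_v in polynomial time. This proves the upper bound.

For the lower bound we adapt the reduction from coverage to median problems [10, 1].

**Theorem 12 ([8]; see [13, Section 2] for this form).** *For every fixed θ > 0, given a family F of nonempty sets partitioned into k groups, it is NP-hard to distinguish the following cases.*

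- *(Yes) Some k pairwise disjoint sets, one from each group, cover the universe.*
- *(No) Any k sets cover at most a 1−1/e+θ fraction of the universe.*

**Construction:** Duplicate the elements uniformly until their number N is at least |F|/θ. Choose a rational r with h < r < β. The points are the sets and the elements. Link each set to its elements with length r. Link any two elements, and any two sets of the same group, with length β. Take the shortest path metric.

**Analysis:** A path between disjoint sets from different groups uses a positive even number of set-to-element links. It cannot consist of just two such links. Its length is therefore at least min{4r, 2r+β} > 1. In the Yes case the cover is thus feasible, and OPT ≤ rN+β|F| ≤ (r+θ)N.

A β-separated set contains at most one set from each group and at most one element. Every other element pays at least r. If it is uncovered, it pays at least min{β, 2r} = β. In the No case the cost is therefore at least

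(r + (1/e−θ)(β−r) − θ)N.

Letting θ → 0 and r → h gives the gap 1+κ/e. This proves Theorem 11. ∎

### 4.3 Bounded Doubling Dimension

**Theorem 13.** *For 0 < ε ≤ 1/2, d-mwis in metrics of doubling dimension at most k has a (1+ε, 1−ε)-approximation. Its running time is f(k,ε)·n^{O(1)}, where the exponent does not depend on k or ε.*

We follow the shifting strategy of Hochbaum and Maass [12], using ball partitions as in [11]. The new issue is that solutions for adjacent parts may conflict. We show that a point hurt by such a conflict already pays Ω(ε) in the local solutions.

Put σ = ε/12, Λ = 12^k with k an integer, and R = ⌈66Λ²/ε²⌉.

**Step 1: Partitioning.** Fix an ordered maximal R-separated set. For each t ∈ {R+1,…,2R}, partition V by assigning every point to the first member of this set within distance t. We run the remaining steps for every t and keep the best result.

For a part P, let P⁺ = {v : d(v,P) ≤ 5}. Let μ_v be the number of parts P with v ∈ P⁺. Define w_v = 1 if μ_v = 1, and w_v = 2/ε otherwise.

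**Lemma 14.** *For some t, we have Σ_v μ_v w_v d(v,O) ≤ (1+ε/3)·OPT.*

*Proof.* Fix v. Only members of the R-separated set within distance 2R+5 ≤ 3R of v can capture a point of B(v,5). There are at most Λ of them, so μ_v ≤ Λ.

If each such member p satisfies |d(p,v)−t| > 5, then each ball B(p,t) contains or misses B(v,5), and μ_v = 1. This fails for at most 11Λ values of t. The average of μ_v w_v over t is therefore at most 1+22Λ²/(εR) ≤ 1+ε/3. Multiply by d(v,O) and sum over v. ∎

**Step 2: Solving Each Part.**

**Lemma 15.** *For each part P we can find, in time f(k,ε)·n^{O(1)}, a (1−2σ)-separated set T_P such that d(v,T_P) ≤ 2 for all v ∈ P⁺ and*

$$\sum_{v\in P^+}w_v\,d(v,T_P)\le(1+4\sigma)\sum_{v\in P^+}w_v\,d(v,O).$$

*Proof.* The points within distance 1 of P⁺ lie in a ball of radius 2R+6. Using a maximal (σ/2)-separated subset, split them into at most (8(2R+6)/σ)^k cells of diameter at most σ.

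For a cell C, let Z_C = {v ∈ P⁺ : d(v,C) ≤ 1/4}. Choose a representative a_C ∈ C that minimizes Σ_{v∈Z_C} w_v d(v,a_C). Enumerate all sets of representatives that are (1−2σ)-separated and within distance 2 of every point of P⁺. Return one of least weighted cost.

It suffices to check the set T* = {a_C : C ∩ O ≠ ∅}. Each center of O that serves P⁺ lies in a cell and moves by at most σ. So T* is (1−2σ)-separated and lies within 1+σ of every point of P⁺.

Let o ∈ O ∩ C. The points of Z_C are within 1/4+σ < 1/2 of o, so o serves all of them. By the choice of a_C, their total weighted cost does not increase. Any other point v ∈ P⁺ served by o has d(v,o) > 1/4, and hence d(v,a_C) ≤ (1+4σ)d(v,o). ∎

**Step 3: Merging.** Each point v, lying in part P, nominates a nearest point c(v) of T_P. Let S be any maximal (1−ε)-separated subset of the nominees.

**Lemma 16.** *Every v satisfies d(v,S) ≤ w_v Σ_{Q : v∈Q⁺} d(v,T_Q).*

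*Proof.* Let v ∈ P. The claim is immediate if c(v) ∈ S. Otherwise some s = c(u) ∈ S is within 1−ε of c(v). Let Q be the part containing u. Since T_P is (1−2σ)-separated, Q ≠ P. Moreover d(u,v) ≤ 2+1+2 = 5, so v ∈ Q⁺ and w_v = 2/ε.

Put z = d(v,T_P)+d(v,T_Q), and let s′ be a point of T_Q nearest to v. If s′ = s, then d(v,S) ≤ z. Otherwise

1−2σ < d(s′,s) ≤ d(s′,v)+d(v,c(v))+d(c(v),s) ≤ z+1−ε.

This gives z > ε/2, and hence d(v,S) ≤ z+1−ε ≤ 2z/ε. ∎

*Proof of Theorem 13.* For the value of t in Lemma 14, Lemmas 16 and 15 give

$$\mathrm{cost}(S)\le\sum_P\sum_{v\in P^+}w_v\,d(v,T_P)\le(1+4\sigma)\sum_v\mu_vw_v\,d(v,O)\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

There are R partitions, each with at most n parts, which gives the running time. ∎

## 5 Metric Induced by Graphs (w-mwis)

On unweighted planar graphs, w-mwis has an approximation scheme [2, 4]. Two different edge weights already rule out every constant ratio.

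**Theorem 17.** *For every fixed 0 < η < 1, it is NP-hard to approximate w-mwis on planar graphs within (Δ/δ)^{1−η}.*

*Proof.* We add weights to Lichtenstein's reduction from planar 3SAT to vertex cover [15]. By treating components separately, we may assume that the incidence graph of the formula is connected.

For a variable x, number its p occurrences in their cyclic order in the embedding. Create vertices x_i and x̄_i for 1 ≤ i ≤ p. Add the *light* edges x_i x̄_i. If p > 1, also add the *heavy* edges x̄_i x_{i+1}, with indices modulo p.

For each clause, create a clique of light edges with one vertex for each of its at most three literals. If a literal is the i-th occurrence of x, join its vertex by a heavy edge to whichever of x_i and x̄_i negates it.

The resulting graph is connected and planar, and the light edges partition its n vertices into cliques. Suppose an independent set meets all these cliques. If it contains x̄_i, it also contains x̄_{i+1}, so it defines a consistent assignment. Its vertex in each clause is a true literal. Conversely, a satisfying assignment gives such an independent set.

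Give heavy edges weight 1 and light edges weight n^{−c}, where the integer c satisfies (c+1)(1−η) ≤ c−1. If the formula is satisfiable, then OPT < n^{1−c}. Otherwise every solution misses a clique, and OPT ≥ 1. The gap exceeds n^{c−1}, while the spread is at most n^{c+1}. ∎
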